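# Near-Optimal Blocklists for Every Guessing Budget Without the Normalized Probabilities Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic problem in password and PIN security is to decide what to put on a blocklist and how long the list should be. The answer depends on what users try after a rejection, which a password dataset does not reveal. Prior analyses either run a separate user study for each list or adopt the normalized probabilities assumption, whose validity is unknown. We show that neither is necessary if the server may draw the list at random for each enrollment.

For every population of users, with arbitrary fallback behavior, we construct a single ordering of the passwords. Blocking a random prefix of length at most $m$ is within a factor $(m+1)/(m+1-b)$ of every blocklist policy of average size $b$, *simultaneously for every guessing budget* $G$. This factor is optimal. Against a fixed list of size $b$ there is no loss at all once $m\ge b+G-1$. One user study with $N$ participants achieves these guarantees for all $m$, $b$ and $G$, up to a factor arbitrarily close to 1 and an additive term $O(\min\{G,b\}\log N/N)$. The same study gives high-confidence lower bounds on the guessing curves of all blocklists. For $G\le b\le m\le\sqrt N$ the additive term is optimal, even for an analyst who has $N$ first choices and may assume normalized probabilities.

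Finally, we show that randomization is essential. Every fixed list can be a factor $\Omega(\sqrt b)$ from optimal at some budget, and the best fixed list over $K$ passwords is NP-hard to approximate within $K^{1/2-\eta}$ for any constant $\eta>0$. Both exponents are tight.

## 1 Introduction

An organization that deploys a blocklist must weigh the annoyance of rejected users against the gain in resistance to guessing. Which passwords should it block? How many entries are needed to reach a security target? Is a list chosen against an online attacker with ten guesses still a good choice against an offline attacker with billions? These questions concern the guessing curve $\lambda_G$, the probability that an optimal attacker cracks a random user's password within $G$ guesses. The difficulty is that each blocklist induces a different password distribution, and there are exponentially many lists.

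One approach is to test candidate lists directly. Markert et al. [14] did this for several PIN blocklists. Each list needs its own participants, and the outcome says little about the lists that were not tested. The recent work [1], which is our starting point, tightened the confidence bounds of Blocki and Liu [4] for small samples. It found that these groups of participants were still too small to support rigorous conclusions.

A second approach is the *normalized probabilities assumption* [3], which says that a rejected user draws afresh from the distribution of first choices. One dataset can then simulate every list, and it is always best to block the most popular passwords. The comparison of blocklist sizes in [1] rests on this assumption, and its validation is left open there. If it fails, the conclusions can be reversed. For example, if the users of $b$ equally popular PINs all fall back on the same PIN, then blocking those $b$ PINs multiplies $\lambda_1$ by $b$ or more.

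Blocki, Komanduri, Procaccia and Sheffet [3] also introduced the *ranking model*, in which each user has an arbitrary sequence of fallback passwords. This is the view behind the "final choice" dataset of [1]. However, the known algorithms in this model are efficient only for a constant number of guesses, and exact optimization is NP-hard for general $G$. To our knowledge, no method was known for producing a blocklist with a near-optimal guessing curve, or for certifying that no untested list does much better.

### 1.1 Our Contributions

We let the server draw a list at random for each enrollment. The attacker knows the distribution of lists but not the draw. Let $\mathrm{OPT}_G(b)$ be the smallest $\lambda_G$ attained by any such policy with lists of average size at most $b$. This benchmark includes all fixed lists of size $b$, and it may use a different policy for each $G$.

First, we show that one policy is near-optimal along the whole guessing curve. For every population there is an ordering of the passwords such that a policy $\mathcal F_m$, which blocks a random prefix of length at most $m$, satisfies
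$$\lambda_G(\mathcal F_m)\le \frac{m+1}{m+1-b}\,\mathrm{OPT}_G(b)\qquad\text{for all } G \text{ and all } b\le m$$
(Theorem 3). The factor cannot be improved (Theorem 4). Moreover, $\lambda_G(\mathcal F_m)\le\lambda_G(B)$ for every fixed list $B$ with $|B|\le m+1-G$. For example, against ten guesses, prefixes of length at most 1009 are at least as secure as the best list of 1000 PINs. We prove similar guarantees when usability is measured by the number of rejected users or attempts (Corollary 5).

Second, we show that one user study learns such policies for all $m$ at once. This is our main result (Theorem 6). Each participant enrolls once, under one list. The number of participants does not depend on the size of the password space, and the guarantee covers budgets far too large for $\lambda_G$ itself to be estimated. The study also certifies how long any fixed list must be to reach a security target (Corollary 7). Theorem 8 gives a matching lower bound on the sampling error when $G\le b\le m\le\sqrt N$.

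Third, we determine what is lost by insisting on a fixed list. Little is lost when $G$ is much larger than the list (Theorem 9). When one list must serve all budgets, the worst-case loss is $\Theta(\sqrt b)$ (Theorem 10). Even for one budget, the best polynomial-time approximation ratio over $K$ passwords has exponent exactly $1/2$, unless P = NP (Theorem 11). This rules out the constant-factor approximation left open in [3].

### 1.2 Related Work

**Bounding Guessing Curves.** Bonneau [6] studied the estimation of guessing metrics from large samples. Blocki and Liu [4], and then [1], proved confidence bounds on $\lambda_G$ for the distribution that was sampled. Both use normalized probabilities to simulate other policies. Empirical recommendations for PIN blocklist sizes appear in [7, 11, 14].

**Optimizing Password Policies.** The closest work is [3], where blocklists are called singleton rules. It solves the problem under normalized probabilities. In the ranking model it gives an exact algorithm with running time exponential in $G$, and a sampling algorithm for min-entropy whose sample bound is polynomial in the number of rules. It also proves hardness of approximation within some constant under the Unique Games Conjecture. Johnson et al. [10] compare policies under several postulated fallback behaviors. Normalized probabilities is the independence of irrelevant alternatives from choice theory, and Seshadri and Ugander [17] prove lower bounds for testing it.

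**Rejecting Popular Passwords.** Schechter, Herley and Mitzenmacher [16] proposed rejecting a password once too many users hold it. Our user study applies exactly this rule to its participants. Malone and Maher [13] proposed flattening the distribution by randomized rejection. The ordering in Theorem 3 comes from the simultaneous eating procedure of Bogomolnaia and Moulin [5], which Che and Kojima [8] identified as the large-market limit of serving users one at a time. These mechanisms are not ours. Our contribution is their comparison with all other blocklists along the whole guessing curve, and the finite-sample analysis. Our ratio has the same form as the paging bound of Sleator and Tarjan [18].

## 2 Background And Notation

Let $\mathcal U$ be a finite set of $K$ passwords. For $\nu:\mathcal U\to[0,\infty)$ we write $\nu(T)=\sum_{x\in T}\nu(x)$ and $\lambda_G(\nu)=\max_{|T|\le G}\nu(T)$. Guessing budgets are integers with $1\le G\le K$. Keeping the $G$ heaviest elements of a set $T$ shows that
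$$\lambda_G(\nu)\ge \frac Gj\,\nu(T)\qquad\text{whenever } j\ge\max\{G,|T|\}. \tag{1}$$

**User Model.** Following [3], a user is a ranking of $\mathcal U$, namely the order in which the user would try passwords if each were rejected. A *population* is an arbitrary distribution over rankings. A *blocklist* is a proper subset $B\subsetneq\mathcal U$, and under $B$ a user picks the first password of the ranking that is not in $B$. We let $p_B$ denote the resulting password distribution and write $\lambda_G(B)=\lambda_G(p_B)$. Thus $p_\emptyset$ is the distribution of first choices. The normalized probabilities assumption, which we do not make, says that $p_B$ is $p_\emptyset$ conditioned on $\mathcal U\setminus B$.

**Blocklist Policies.** A *policy* $\mathcal B$ is a distribution over blocklists. At each enrollment the server draws $B\leftarrow\mathcal B$ independently of the user, applies it until a password is accepted, and discards the draw. We set $p_{\mathcal B}=\mathbb E[p_B]$ and $\lambda_G(\mathcal B)=\lambda_G(p_{\mathcal B})$. The *size* of $\mathcal B$ is the largest $|B|$ that it uses, and its *average size* is $\mathbb E|B|$. We define
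$$\mathrm{OPT}_G(b)=\min\{\lambda_G(\mathcal B):\ \mathcal B\text{ has average size at most } b\}.$$

**Attack Model.** The attacker knows the population and the policy, including any study data used to build the policy. The attacker does not know the target's ranking or the discarded draw. The optimal success probability with $G$ guesses is therefore $\lambda_G(\mathcal B)$. Section 5.1 considers an attacker who also learns the draw.

We use the following result in Section 5.3.

**Theorem 1.** *[3, Theorem 3.3] Given a list of rankings, a blocklist minimizing $\lambda_1(B)$ for the uniform population on these rankings can be found in polynomial time.*

## 3 New Techniques for Comparing Blocklists

In this section we give a condition on a single policy which implies that no other policy is much better. Intuitively, the policy should be *flat*: every password that it ever blocks should remain among the most likely passwords under the policy. We begin with the only property of user behavior that we need. It is a version for sets of the monotonicity used in [3].

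**Claim 1.** *Let $B$ and $B'$ be blocklists and let $B'\subseteq T\subseteq\mathcal U$. Then $p_{B'}(T\setminus B)\le p_B(T\setminus B)$.*

*Proof.* Suppose that a user picks $x\in T\setminus B$ under $B'$. All of the user's earlier attempts lie in $B'\subseteq T$. Under $B$ the user stops at $x$ or earlier, and so picks a password in $T\setminus B$. □

### 3.1 Flat Policies Are Near-Optimal

Let $\tau>0$, $\kappa\ge1$ and $F\subseteq\mathcal U$. We call a policy $\mathcal F$ *$(\tau,\kappa)$-flat on $F$* if every list that it uses is a subset of $F$, and
$$p_{\mathcal F}(x)\ge\tau\ \text{ for all }x\in F,\qquad p_{\mathcal F}(x)\le\kappa\tau\ \text{ for all }x\in\mathcal U .$$
By Claim 1, a competitor that blocks $b$ passwords can remove only about $b\tau$ of the mass that a flat policy puts on a set containing $F$.

We also compare with general *enrollment rules*. Such a rule assigns the user a final password in any manner, possibly after seeing the entire ranking. Its *rejection rate* is the probability that the final password differs from the first choice.

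**Theorem 2.** *Let $\mathcal F$ be $(\tau,\kappa)$-flat on $F$ and let $f=|F|$. The following hold for every $G$.*

*(a) $\lambda_G(\mathcal F)\le\kappa\frac{f}{f-b}\,\mathrm{OPT}_G(b)$ for every $0\le b<f$.*

*(b) $\lambda_G(\mathcal F)\le\kappa\big(\mathrm{OPT}_G(b)+\min\{G,b\}\,\tau\big)$ for every $b\ge0$.*

*(c) $\lambda_G(\mathcal F)\le\kappa G\tau\le\kappa\lambda_G(B)$ for every blocklist $B$ with $|F\setminus B|\ge G$.*

*(d) Let $r=p_\emptyset(F)$. If an enrollment rule has rejection rate $s<r$ and password distribution $\mu$, then $\lambda_G(\mathcal F)\le\kappa\frac{r}{r-s}\lambda_G(\mu)$.*

*Proof.* Let $\nu=p_{\mathcal F}$ and $\bar\nu(x)=\min\{\nu(x),\tau\}$. Then $\bar\nu\le\nu\le\kappa\bar\nu$, so $\lambda_G(\mathcal F)\le\kappa\lambda_G(\bar\nu)$. Averaging Claim 1 over $B'\leftarrow\mathcal F$ gives
$$p_B(T\setminus B)\ge\nu(T\setminus B)\ge\bar\nu(T)-\tau|B|\qquad\text{for every blocklist }B\text{ and every }T\supseteq F. \tag{2}$$

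Put $j=\max\{G,f\}$. On $F$ the function $\bar\nu$ takes its largest possible value $\tau$. We can therefore choose a set $T\supseteq F$ of size $j$ that carries the $j$ largest values of $\bar\nu$. It satisfies
$$\lambda_G(\bar\nu)=\frac Gj\,\bar\nu(T)\qquad\text{and}\qquad\bar\nu(T)\ge f\tau. \tag{3}$$
Indeed, the equality is immediate if $G\ge f$, and both of its sides equal $G\tau$ if $G<f$.

Let $\mathcal B$ have average size at most $b$. Averaging (2) over $B\leftarrow\mathcal B$ and applying (1), we obtain
$$\lambda_G(\mathcal B)\ge\frac Gj\,p_{\mathcal B}(T)\ge\frac Gj\big(\bar\nu(T)-b\tau\big).$$
By (3) the right side is at least $(1-b/f)\lambda_G(\bar\nu)$ when $b<f$, which proves (a). It is also at least $\lambda_G(\bar\nu)-b\tau$. Together with $\lambda_G(\bar\nu)\le G\tau$, this proves (b).

For (c), the first inequality of (2) for the set $F$ gives $p_B(F\setminus B)\ge\tau|F\setminus B|$. By (1), $\lambda_G(B)\ge G\tau$.

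For (d), taking $B=\emptyset$ in (2) gives $p_\emptyset(T)\ge\bar\nu(T)$. We also have $p_\emptyset(T)\ge r$. Hence
$$\mu(T)\ge p_\emptyset(T)-s\ge(1-s/r)\,p_\emptyset(T)\ge(1-s/r)\,\bar\nu(T).$$
Now (1) and (3) give $\lambda_G(\mu)\ge(1-s/r)\lambda_G(\bar\nu)$. □

### 3.2 One Ordering for All Sizes and Budgets

We next show that every population has exactly flat policies, and that one ordering supplies all of them. Given an ordering $x_1,\dots,x_K$ of $\mathcal U$, let $L_j=\{x_1,\dots,x_j\}$. Given weights $w_0>0$ and $w_1,\dots,w_{K-1}\ge0$, let $\mathcal F_m$ be the policy that uses $L_j$ with probability proportional to $w_j$, for $0\le j\le m$.

**Theorem 3.** *For every population there are an ordering and weights such that, for all $0\le b\le m<K$ and all $G$,*
$$\lambda_G(\mathcal F_m)\le\frac{m+1}{m+1-b}\,\mathrm{OPT}_G(b).$$
*Moreover, $\lambda_G(\mathcal F_m)\le\lambda_G(B)$ for every blocklist $B$ with $|B|\le m+1-G$.*

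*Proof.* For $j=0,1,\dots,K-1$ in turn, let $w_j\ge0$ be the largest number such that
$$\sum_{i=0}^{j}w_i\,p_{L_i}(x)\le1\qquad\text{for all }x\in\mathcal U.$$
The value $w_j=0$ is feasible by the previous step, and $w_0>0$. By maximality, equality holds at some $x$ with $p_{L_j}(x)>0$. This $x$ is not in $L_j$, and we let $x_{j+1}=x$.

The function $\sum_{i\le m}w_ip_{L_i}$ is then at most 1 everywhere and equals 1 on $L_{m+1}$. So $\mathcal F_m$ is $(\tau,1)$-flat on $L_{m+1}$, with $\tau=1/\sum_{i\le m}w_i$. Apply parts (a) and (c) of Theorem 2 with $f=m+1$. □

No policy of the same size has a better worst-case ratio, even if it is tailored to the population and to one budget.

**Theorem 4.** *For all integers $0\le b\le m$ there is a population for which every policy $\mathcal B$ of size at most $m$ has $\lambda_G(\mathcal B)\ge\frac{m+1}{m+1-b}\mathrm{OPT}_G(b)$ for every $G\le m+1$.*

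*Proof.* Take $m+1$ weak passwords and $(m+1)^2$ strong ones. Each user ranks the weak passwords in uniformly random order, followed by the strong ones in uniformly random order. Under a list of size at most $m$ every user picks a weak password, so $\lambda_G(\mathcal B)\ge G/(m+1)$.

Now block all weak passwords with probability $b/(m+1)$, and block nothing otherwise. This policy has average size $b$, and it gives each password probability at most $(m+1-b)/(m+1)^2$. □

### 3.3 Other Measures of Usability

List size is only a proxy for the burden on users. The policies of Theorem 3 also do well when this burden is measured directly.

**Corollary 5.** *(a) For every $0<r<1$, some $\mathcal F_m$ has rejection rate at most $r$ and is within a factor $r/(r-s)$, at every budget, of every enrollment rule with rejection rate $s<r$.*

*(b) Let $B$ be any blocklist that allows at least $G$ passwords, and let $\lambda=\lambda_G(B)$. Some $\mathcal F_m$ has $\lambda_G(\mathcal F_m)\le\lambda$ and, with probability at least $1-\lambda$, rejects a user no more often than $B$ does.*

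*(c) Suppose that $B$ in part (b) causes $R$ rejections per user on average. If this $\mathcal F_m$ stops rejecting a user after $\lfloor R/\lambda\rfloor$ rejections, then it causes at most $2R$ rejections on average and has $\lambda_G\le3\lambda$.*

*Proof.* For (a), take the largest $m$ with $p_\emptyset(L_m)\le r$. Then $p_\emptyset(L_{m+1})>r$, and Theorem 2(d) applies.

For (b), let $x_{m+1}$ be the $G$th password of the ordering that is not in $B$. Theorem 2(c) gives $\lambda_G(\mathcal F_m)\le\lambda$. Call a user *exceptional* if the user's pick under $B$ lies in $L_m$. Since $|L_m\setminus B|=G-1$, this has probability at most $\lambda$. Under $\mathcal F_m$, every other user stops at that pick or earlier.

For (c), let $k=\lfloor R/\lambda\rfloor$. Exceptional users contribute at most $k\lambda\le R$ to the average number of rejections, and the others contribute at most $R$. By Markov's inequality, the cutoff changes a user's password with probability at most $\lambda+R/(k+1)\le2\lambda$. □

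## 4 Theoretical Analysis of a Single User Study

The construction in Theorem 3 uses the distributions $p_{L_0},p_{L_1},\dots$, which are unknown. Estimating them one at a time would require a new group of participants for each list. Theorem 2 needs only approximate flatness, and we show that the following study produces it without estimating any of these distributions.

**The Study.** Fix an integer $c\ge1$ and let $B_0=\emptyset$. For $i=1,\dots,N$, participant $i$ is drawn independently from the population and picks a password $Y_i$ under the list $B_{i-1}$. The next list $B_i$ consists of the passwords that occur $c$ times among $Y_1,\dots,Y_i$. We let $\widehat{\mathcal F}_n$ be the policy that uses $B_{i-1}$ for a uniformly random $i\in\{1,\dots,n\}$.

We assume $N\le cK$, so that no participant faces the list $\mathcal U$. Further participants would not be needed, because after $cK$ of them the lists have reached every possible size.

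### 4.1 Significant Deviation from Flatness is Unlikely

Define
$$C_n(x)=|\{i\le n:Y_i=x\}|\qquad\text{and}\qquad A_n(x)=\sum_{i=1}^np_{B_{i-1}}(x)=n\,p_{\widehat{\mathcal F}_n}(x).$$
Intuitively, the observed count $C_n(x)$ tracks $A_n(x)$, and both stop growing when the count reaches $c$. To avoid a union bound over all of $\mathcal U$, we start tracking a password only when it becomes relevant.

For $u>0$, the conditional expectation of $u^{\mathbf 1[Y_i=x]}$ given the first $i-1$ participants is $1+(u-1)p_{B_{i-1}}(x)\le\exp\big((u-1)p_{B_{i-1}}(x)\big)$. Hence $u^{C_n(x)}e^{-(u-1)A_n(x)}$ is a positive supermartingale. For a stopping time $t\le N$ and a password $x$ determined by the first $t$ participants, it follows that
$$W=u^{\,C_N(x)-C_t(x)}\,e^{-(u-1)(A_N(x)-A_t(x))}\quad\text{satisfies}\quad\mathbb E[W\mid\text{first }t\text{ participants}]\le1. \tag{4}$$
In the rest of this section $0<\varepsilon\le1/2$.

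**Lemma 1.** $\Pr[\exists x\in B_N:\ A_N(x)<(1-\varepsilon)c]\le2Ne^{-c\varepsilon^2/2}$.

*Proof.* Suppose that such an $x$ exists, and let $t$ be the first participant to pick it. Then
$$C_N(Y_t)-C_t(Y_t)=c-1\qquad\text{and}\qquad A_N(Y_t)-A_t(Y_t)<(1-\varepsilon)c. \tag{5}$$
For each fixed $t$, apply (4) with $x=Y_t$ and $u=1/(1-\varepsilon)$. On the event (5),
$$W\ge(1-\varepsilon)^{-(c-1)}e^{-\varepsilon c}\ge\tfrac12e^{c\varepsilon^2/2},$$
because $-\ln(1-\varepsilon)\ge\varepsilon+\varepsilon^2/2$. Markov's inequality and a union bound over the $N$ values of $t$ finish the proof. □

**Lemma 2.** $\Pr[\exists x\in\mathcal U:\ A_N(x)>(1+\varepsilon)c]\le2Ne^{-c\varepsilon^2/3}$.

*Proof.* Fix $x$. Let $t$ be the first $n$ with $A_n(x)\ge1$, or $t=N$ if there is none. Then $A_t(x)<2$, and the first $t$ participants determine whether $A_N(x)\ge1$. Apply (4) with $u=1/(1+\varepsilon)$. We always have $C_N(x)\le c$. So if $A_N(x)>(1+\varepsilon)c$, then
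$$W\ge(1+\varepsilon)^{-c}\exp\Big(\varepsilon c-\frac{2\varepsilon}{1+\varepsilon}\Big)\ge e^{-2/3}e^{c\varepsilon^2/3}\ge\tfrac12e^{c\varepsilon^2/3},$$
where we used $\varepsilon-\ln(1+\varepsilon)\ge\varepsilon^2/3$. The conditional Markov inequality gives
$$\Pr[A_N(x)>(1+\varepsilon)c]\le2e^{-c\varepsilon^2/3}\Pr[A_N(x)\ge1]\le2e^{-c\varepsilon^2/3}\,\mathbb E[A_N(x)].$$
Now sum over $x$, using $\sum_xA_N(x)=N$. □

### 4.2 Bounding the Guessing Curves

Let $n(m)$ be the first $n$ with $|B_n|=m+1$, or $n(m)=N$ if there is none. The study's output for size $m$ is $\mathcal S_m=\widehat{\mathcal F}_{n(m)}$. The list grows by at most one password per participant, so $\mathcal S_m$ has size at most $m$.

**Theorem 6.** *Let $0<\delta<1$, $c=\lceil3\varepsilon^{-2}\ln(4N/\delta)\rceil$ and $\kappa=\frac{1+\varepsilon}{1-\varepsilon}$. For every population, the following holds with probability at least $1-\delta$ over the $N$ participants. For all $0\le b\le m<K$ and all $G$,*
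$$\lambda_G(\mathcal S_m)\le\kappa\cdot\max\Big\{\frac{m+1}{m+1-b}\,\mathrm{OPT}_G(b),\ \ \mathrm{OPT}_G(b)+\frac{c\,\min\{G,b\}}{N}\Big\},$$
*and for every blocklist $B$ with $|B|\le m+1-G$,*
$$\lambda_G(\mathcal S_m)\le\kappa\cdot\max\Big\{\lambda_G(B),\ \frac{cG}{N}\Big\}.$$
*Whenever $|B_N|>m$, the second entry of each maximum can be dropped.*

*Proof.* With probability at least $1-4Ne^{-c\varepsilon^2/3}\ge1-\delta$, neither of the events in Lemmas 1 and 2 occurs. Assume this and fix $n\le N$. Every $x$ has $A_n(x)\le A_N(x)\le(1+\varepsilon)c$. A password $x\in B_n$ is blocked for all later participants, so $A_n(x)=A_N(x)\ge(1-\varepsilon)c$. The lists $B_0,\dots,B_{n-1}$ are subsets of $B_n$. Therefore
$$\widehat{\mathcal F}_n\text{ is }\big((1-\varepsilon)c/n,\ \kappa\big)\text{-flat on }B_n\quad\text{for every }n\le N. \tag{6}$$

If $|B_N|>m$, then $|B_{n(m)}|=m+1$, and parts (a) and (c) of Theorem 2 give the first entries. Otherwise $n(m)=N$. Then Theorem 2(b) and the bound $\lambda_G(\mathcal S_m)\le(1+\varepsilon)cG/N$ give the second entries. □

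The event (6) also yields confidence bounds that can be read directly from the transcript of the study.

**Corollary 7.** *With $c$ as in Theorem 6, with probability at least $1-\delta$, for all $n\le N$, all $G$ and all blocklists $B$,*
$$\lambda_G(\widehat{\mathcal F}_n)\le(1+\varepsilon)\frac{cG}{n}\qquad\text{and}\qquad\lambda_G(B)\ge(1-\varepsilon)\frac cn\,\min\{G,\ |B_n\setminus B|\}.$$

*Proof.* The first bound is immediate from (6). For the second, let $G'=\min\{G,|B_n\setminus B|\}$. If $G'\ge1$, apply Theorem 2(c) with budget $G'$ and use $\lambda_G(B)\ge\lambda_{G'}(B)$. □

**Discussion.** Corollary 7 addresses the question in [1] of how large a blocklist should be. Suppose that we want success probability about $\lambda$ against $G$ guesses. We run the study with $n\approx cG/\lambda$ participants and count the blocked passwords. The policy $\widehat{\mathcal F}_n$ reaches $(1+\varepsilon)\lambda$ with at most $|B_n|$ entries. Any fixed list that does better than $(1-\varepsilon)\lambda$ must contain all but at most $G-1$ of the passwords in $B_n$.

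For larger budgets, one can enroll fresh users under $\widehat{\mathcal F}_n$ and apply the confidence bounds of [1, 4] to their passwords. By (6) and Theorem 2(a), any lower bound obtained in this way, multiplied by $(1-b/|B_n|)/\kappa$, is a lower bound for every policy of average size $b<|B_n|$.

### 4.3 The Sample Size is Optimal

For constant $\varepsilon$ and $\delta$, the additive term in Theorem 6 is $O(\min\{G,b\}\ln N/N)$. The next theorem shows that no other study design improves on it when $G\le b\le m\le\sqrt N$. Complete rankings allow an algorithm to simulate any adaptive study, so the theorem covers all of them. The proof is in Appendix A.

**Theorem 8.** *For every $\rho\ge1$ there is $\gamma>0$ such that the following holds for all large $N$ and all integers $1\le G\le b\le m\le\sqrt N$. Suppose that an algorithm receives the complete rankings of $N$ independent users and outputs a policy $\mathcal B$ of size at most $m$. Then for some population, with probability at least $3/4$,*
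$$\lambda_G(\mathcal B)\ge\rho\cdot\mathrm{OPT}_G(b)+\gamma\,\frac{G\ln N}{N}.$$
*The same holds if the algorithm instead receives $N$ first choices and is promised that the normalized probabilities assumption is true.*

**Limitations.** We assume that participants are independent and behave like the eventual users. The ranking model requires that a user learns only whether each attempt was accepted. It does not cover interfaces that explain a rejection, or users who restart enrollment to obtain a new draw. Our constants are not optimized, and they call for samples on the scale of a deployment rather than a laboratory study. We report no experiments, since the datasets analyzed in [1] were not collected under a growing list.

## 5 The Impact of Fixing the Blocklist

Deployed systems usually apply the same list to every user. We now ask when this restriction matters.

### 5.1 Large Guessing Budgets

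If $G$ is much larger than the list, then one can draw a list from a flat policy once, publish it, and use it for everyone. By (6), this applies to the output of the study.

**Theorem 9.** *If $\mathcal F$ is $(\tau,\kappa)$-flat on a set $F$ of size $f>b$, then for every $G$,*
$$\mathbb E_{B'\leftarrow\mathcal F}[\lambda_G(B')]\le\kappa\,\frac{f}{f-b}\Big(1+\frac fG\Big)\mathrm{OPT}_G(b).$$

*Proof.* Let $\mathcal B$ attain $\mathrm{OPT}_G(b)$ and put $\Lambda=(1+f/G)\mathrm{OPT}_G(b)$. By (1), $p_{\mathcal B}(T)\le\Lambda$ whenever $|T|\le G+f$. For a list $B'$ used by $\mathcal F$, let $T$ be the union of $F$ and the $G$ most likely passwords under $B'$. For every blocklist $B$, Claim 1 gives
$$\lambda_G(B')\le p_{B'}(T)\le p_B(T)+p_{B'}(B). \tag{7}$$
Averaging over $B\leftarrow\mathcal B$ and then over $B'\leftarrow\mathcal F$ yields $\mathbb E[\lambda_G(B')]\le\Lambda+b\kappa\tau$. Averaging (2) for the set $F$ yields $(f-b)\tau\le p_{\mathcal B}(F)\le\Lambda$. The two bounds together prove the theorem. □

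### 5.2 No Fixed List Serves All Budgets

Blocking a group of passwords can help most of their users while sending the rest to one common fallback. A fixed list must then choose between small and large budgets.

**Theorem 10.** *(a) For every integer $b\ge4$ there are a population and two lists $B^{(1)},B^{(2)}$ of size at most $b$ such that every blocklist $B$, of any size, satisfies*
$$\lambda_1(B)\ge\frac{\sqrt b}{8}\,\lambda_1(B^{(1)})\qquad\text{or}\qquad\lambda_b(B)\ge\frac{\sqrt b}{8}\,\lambda_b(B^{(2)}).$$

*(b) For every population and integer $1\le b<K$, some list $B^*$ of size at most $b$ has $\lambda_G(B^*)\le(1+2\sqrt b)\lambda_G(B)$ for all $G$ and all lists $B$ of size at most $b$.*

*Proof.* For (a), take passwords $z,y_1,\dots,y_b$ and $b^2$ strong passwords. Let $a=1/\sqrt b$. Each user draws $i\in\{1,\dots,b\}$ uniformly. With probability $1-a$, the ranking begins with $y_i$ and then a uniformly random strong password. With probability $a$, it begins with $z,y_i$ and continues in one fixed order shared by all users of this second kind.

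The list $B^{(1)}=\{z\}$ has $\lambda_1=1/b$. The list $B^{(2)}=\{y_1,\dots,y_b\}$ has $\lambda_b\le a+1/b\le2a$. If $B$ allows at least half of the $y_i$, then $\lambda_b(B)\ge(1-a)/2\ge1/4$. Otherwise at least half of the users of the second kind pick the same password. This password is $z$ if $z$ is allowed, and the first allowed password of the shared order if not. Hence $\lambda_1(B)\ge a/2$.

For (b), let $G_0=\lceil\sqrt b\rceil\le b$, and let $B^*$ minimize $\lambda_{G_0}$ among lists of size at most $b$. If $G\le G_0$, then $\lambda_G(B^*)\le\lambda_{G_0}(B)\le G_0\lambda_G(B)$. If $G>G_0$, let $T$ be the union of $B^*$ and the $G$ most likely passwords under $B^*$. As in (7),
$$\lambda_G(B^*)\le p_B(T)+p_{B^*}(B)\le\lambda_G(B)+\lambda_b(B)+\lambda_b(B^*).$$
By (1) and the choice of $B^*$, each of the last two terms is at most $(b/G_0)\lambda_{G_0}(B)\le\sqrt b\,\lambda_G(B)$. □

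### 5.3 The Best Fixed List is Hard to Approximate

Finally we consider the problem studied in [3]. The input is a list of rankings of $K$ passwords and a budget $G$. The population is uniform on these rankings, and the goal is to minimize $\lambda_G(B)$ over all blocklists. On such an input the policies of Theorem 3 can be computed in polynomial time.

**Theorem 11.** *The minimum of $\lambda_G(B)$ can be approximated within a factor $\sqrt K$ in polynomial time. For every constant $0<\eta<1/2$, it is NP-hard to approximate within a factor $K^{1/2-\eta}$.*

For the upper bound, let $B^*$ be the list of Theorem 1. Every list $B$ satisfies $\lambda_G(B^*)\le G\lambda_1(B)\le G\lambda_G(B)$. By (1), it also satisfies $\lambda_G(B^*)\le1\le(K/G)\lambda_G(B)$. The smaller of the two factors is at most $\sqrt K$.

The lower bound is proved in Appendix A. Intuitively, a group of users with a shared fallback sequence stays on one password until that whole sequence is blocked. Blocking the sequence displaces other users, who may form a new group. Such cascades can simulate a monotone circuit.

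## 6 Conclusion

We showed that blocklists can be chosen and certified without the normalized probabilities assumption. A single study, in which each password is blocked after $c$ uses, produces randomized policies of every size that are near-optimal at every guessing budget. It also bounds the guessing curves of lists that no participant has seen. The approximation factor is optimal against policies of a given average size, and the sampling error is optimal in the range of Theorem 8. Fixed lists admit no comparable guarantee. Running the study on real users would show how far its ordering differs from the ordering by first-choice popularity.

## Ethics

This work uses no password data. The lists produced by the study reveal passwords that $c$ participants chose, and our guarantees concern users who enroll afterwards. If participants protect real accounts with their study passwords, they should replace those passwords before the lists are used.

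## A Missing Proofs

**Reminder of Theorem 8.** *For $1\le G\le b\le m\le\sqrt N$, every algorithm that outputs a policy $\mathcal B$ of size at most $m$ has, on some population, $\lambda_G(\mathcal B)\ge\rho\,\mathrm{OPT}_G(b)+\gamma G\ln N/N$ with probability at least $3/4$. This holds for $N$ complete rankings, and for $N$ first choices under normalized probabilities.*

*Proof of Theorem 8.* Let $h=4\rho+2$, $J=\lceil32h^2N/(b\ln N)\rceil$ and $V=bJ$. For large $N$ we have $J>h$, $V\le64h^2N/\ln N$ and $\ln(V/m)\ge\frac13\ln N$.

Take $b$ groups of $J$ passwords. Choose $H_i$ uniformly and independently from group $i$, and let $H=\{H_1,\dots,H_b\}$. A user's first choice is uniform on $H$ with probability $h/J$, and uniform on all $V$ passwords otherwise. Each element of $H$ is thus the first choice with probability at least $h/V$.

In the first version of the theorem, the second choice is uniform on $V$ additional passwords, and the remaining passwords follow in a fixed order. In the second version, users follow normalized probabilities on the original $V$ passwords. In both versions, blocking $H$ leaves every password with probability at most $2/V$. Hence $\mathrm{OPT}_G(b)\le2G/V$. In both versions, the algorithm's input depends on $H$ only through the $N$ first choices.

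The Kullback–Leibler divergence of a first choice from the uniform distribution is at most its $\chi^2$-divergence, which is $(h/J)^2(J-1)\le h^2/J$. Let $B$ be a list drawn from the output policy. Since the $H_i$ are independent, mutual information satisfies
$$\frac1b\sum_{i=1}^bI(H_i;B)\le\frac1b\,I(H;B)\le\frac{Nh^2}{V}\le\frac{\ln N}{32}.$$

Let $a=\frac1b\sum_i\Pr[H_i\in B]$. If $B$ were independent of $H$, this average would be at most $m/V$. By data processing and convexity of the Kullback–Leibler divergence (Fano's inequality), the left side above is at least $a\ln(V/m)-\ln2$. So $a\le3/32+3\ln2/\ln N\le1/8$ for large $N$.

By Markov's inequality, with probability at least $3/4$ the output policy $\mathcal B$ blocks at most $b/2$ elements of $H$ on average. In that case $p_{\mathcal B}(H)\ge bh/(2V)$, and (1) gives
$$\lambda_G(\mathcal B)\ge\frac{Gh}{2V}=\frac{(2\rho+1)G}{V}\ge\rho\,\mathrm{OPT}_G(b)+\frac{G\ln N}{64h^2N}.$$
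The probability is at least $3/4$ for some fixed value of $H$. □

For Theorem 11 we need a gap for monotone circuits. Such a circuit has AND and OR gates. An AND with no inputs is the constant 1, and an OR with no inputs is the constant 0. We identify an assignment with its set of true inputs.

Lemma 3 below is only a tool, and we claim no novelty for it. Its proof combines an encoding of witnesses by neighborhoods in an expanding graph, as in Umans [19], a conjunction over hash functions, as in Marx [15], and a pruned search over prefixes, as in Mahaney [12]. It relies on the following expanders.

**Theorem 12.** *[9, Theorem 1.3, with expansion parameter $1/2$] For every constant $\alpha>0$ and all $2\le\ell\le Q$, there is a bipartite graph with $Q$ left vertices, left degree $D=O(\log Q\log\ell)^{1+1/\alpha}$ and $M\le D^2\ell^{1+\alpha}$ right vertices, in which every set $X$ of at most $\ell$ left vertices has at least $D|X|/2$ neighbors. The neighborhood $\Gamma(u)$ of a left vertex $u$ is computable in time polynomial in $\log Q$.*

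**Lemma 3.** *For every constant $\alpha>0$ there is a polynomial-time algorithm that maps a CNF formula $\varphi$ of sufficiently large length $n$ to an integer $\ell\ge n$ and a monotone circuit $\Phi$ with $M$ inputs, where $\ell\le M\le\ell^{1+3\alpha}$. If $\varphi$ is satisfiable, then $\Phi$ accepts a set of size at most $\ell^\alpha$. Otherwise $\Phi$ accepts no set of size less than $\ell$.*

*Proof.* We may assume that $\varphi$ has exactly $n$ variables. Apply Theorem 12 with the binary strings of length at most $n$ as left vertices. Take $\ell$ to be a constant power of $n$, large enough that $nD\le\ell^\alpha$. Then $M\le\ell^{1+3\alpha}$. There are exponentially many left vertices, so expansion forces $D\ge2$. Any $\ell$ left vertices therefore have at least $\ell$ neighbors, and in particular $M\ge\ell$.

The input of $\Phi$ is a set $Z$ of right vertices. Call a string $u$ *covered* if $\Gamma(u)\subseteq Z$. If $|Z|<\ell$, then fewer than $\ell$ strings are covered.

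Encode $u\in\{0,1\}^i$ as $\langle u\rangle=(1,u_1,1-u_1,\dots,u_i,1-u_i)$. By pushing negations to the inputs, any polynomial-time predicate $\psi$ yields a polynomial-size monotone circuit $\hat\psi$ with $\hat\psi(\langle u\rangle)=\psi(u)$ and $\hat\psi(\mathbf 0)=0$. For $1\le i\le n$ and a bit $\beta$, let $\psi_z(u)$ be the predicate $z\notin\Gamma(u\beta)$ on strings of length $i-1$. For a vector $R$ of $2i-1$ wires with first coordinate $R_0$, let $E_{i,\beta}(R)$ be the coordinatewise AND of $(R,\beta,1-\beta)$ with the bit
$$R_0\wedge\bigwedge_z\big([z\in Z]\vee\hat\psi_z(R)\big).$$
This is a monotone circuit in $R$ and $Z$. It maps $\mathbf 0$ to $\mathbf 0$. It maps $\langle u\rangle$ to $\langle u\beta\rangle$ if $u\beta$ is covered, and to $\mathbf 0$ otherwise.

Choose a prime $q$ with $n\ell^2<q\le2n\ell^2$. For $s\in\mathbb F_q$ let $h_s(u)=\sum_ju_js^{j-1}$. For $s,v\in\mathbb F_q$ let $R^{s,0,v}$ be the constant 1 if $v=0$ and the constant 0 otherwise, and define
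$$R^{s,i,v}=E_{i,0}\big(R^{s,i-1,v}\big)\vee E_{i,1}\big(R^{s,i-1,\,v-s^{i-1}}\big),\qquad\Phi=\bigwedge_s\bigvee_v\hat\varphi\big(R^{s,n,v}\big).$$
This circuit has polynomial size.

Suppose that $w$ satisfies $\varphi$. Let $Z$ be the union of $\Gamma(u)$ over the nonempty prefixes $u$ of $w$, so that $|Z|\le nD\le\ell^\alpha$. By induction and monotonicity, $R^{s,i,h_s(u)}\ge\langle u\rangle$ coordinatewise, for every $s$ and the prefix $u$ of each length $i$. Hence $\Phi$ accepts $Z$.

Conversely, suppose that $\Phi$ accepts a set $Z$ with $|Z|<\ell$. Two distinct strings of equal length collide under $h_s$ for fewer than $n$ values of $s$. So some $s$ has no collision between covered strings of equal length. For this $s$ we claim that each $R^{s,i,v}$ with $i\ge1$ is either $\mathbf 0$ or the encoding of a covered string with hash value $v$. By induction, each of the two terms defining $R^{s,i,v}$ has this form. They cannot both be nonzero, because the two strings would end in different bits and collide. This proves the claim. Since $\Phi$ accepts, some $R^{s,n,v}$ encodes a satisfying assignment of $\varphi$. □

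**Reminder of Theorem 11 (lower bound).** *For every constant $0<\eta<1/2$, it is NP-hard to approximate $\min_B\lambda_G(B)$ within a factor $K^{1/2-\eta}$.*

*Proof of Theorem 11.* Apply Lemma 3 with $\alpha=\eta/2$, and let $S$ be the number of gates and wires of $\Phi$. Fix a constant integer $d\ge1$ with $S\le\ell^{\alpha d}$, and let $G=\ell^d$.

We compose $\Phi$ with itself in $d$ levels, a standard way to amplify a gap (compare [2]). Level $d$ has one copy of $\Phi$, whose output gate is the *root*. For $j\ge2$, each input of a level-$j$ copy is the output gate of its own level-$(j-1)$ copy. The inputs of the level-1 copies are the *leaves*, which we also count as gates.

**The users.** Each gate $g$ has a *team* of users. A leaf has $G$ users, and an AND or OR gate of a level-$j$ copy has $G\ell^j$ users. A *row* of $g$ is a set of new passwords, one for each member of its team.

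- An AND gate has one row, which is *attached* to all of its inputs.
- An OR gate has one row for each input, attached to that input.
- A leaf has no rows.

Every user also has a private *exit* password. For a gate $g$ other than the root, the *path* $\Pi_g$ is a sequence consisting of a new password $a_g$ followed by all passwords in rows attached to $g$. The path of the root lists all of $\mathcal U$.

A member of the team of $g$ ranks first the member's own passwords in the rows of $g$, then $\Pi_g$, then the member's exit, and then everything else. Repeated entries are skipped.

There are $M^{d-j}$ copies at level $j$, and each contributes at most $3SG\ell^j$ passwords. The leaves contribute at most $2GM^d$. Since $\ell\le M$,
$$K\le5dSGM^d\le5d\,G^{2+4\alpha}.$$
There are at most $K$ users, so the reduction runs in polynomial time.

**If $\varphi$ is satisfiable.** Some assignment with at most $\ell^{\alpha d}=G^\alpha$ true leaves makes the root true. Block the paths of all false gates. No exit is blocked, and a row is blocked exactly when it is attached to a false gate.

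A false gate has all of its rows and its path blocked, so its users pick their exits. A true AND or OR gate has an unblocked row, so its users pick their own row passwords. The $G$ users of a true leaf $g$ all pick $a_g$. Thus at most $G^\alpha$ passwords have $G$ users each, and every other password has at most one. So $G$ guesses crack at most $2G^{1+\alpha}$ users.

**If $\varphi$ is unsatisfiable.** Fix any blocklist $B$. Call a gate $g$ *open* if $\Pi_g$ contains a password outside $B$. Call it *crowded* if it is open and all passwords in its rows are in $B$. The whole team of a crowded gate picks the same password. The root is open because $B\ne\mathcal U$.

If a gate is open but not crowded, then one of its rows contains an allowed password, and every gate to which that row is attached is open. So all inputs of such a gate are open if it is an AND gate, and at least one is open if it is an OR gate.

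We claim that if the output of a level-$j$ copy is open, then the crowded gates in and below that copy have at least $G\ell^j$ users in total. For $j=0$, read this as a statement about a leaf. It holds because an open leaf is crowded. Now let $j\ge1$. If an AND or OR gate of the copy is crowded, its team suffices. Otherwise, evaluate the copy on the set $Z$ of its open inputs. By the previous paragraph and induction along the circuit, every open gate of the copy evaluates to true. So $\Phi$ accepts $Z$, and $|Z|\ge\ell$. The subtrees at these inputs are disjoint, and each contributes at least $G\ell^{j-1}$ users. This proves the claim.

Applied to the root, the claim shows that the crowded teams contain at least $G^2$ users. Each team has at least $G$ users. The $G$ largest crowded teams, or all of them if there are fewer, therefore contain at least $G^2$ users. So $G$ guesses crack at least $G^2$ users.

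The two cases differ by a factor of at least $G^{1-\alpha}/2=G^{1-\eta/2}/2$. Since $K^{1/2-\eta}\le\sqrt{5d}\,G^{1-\eta}$, this factor exceeds $K^{1/2-\eta}$ for large $n$. □
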